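\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bX}{\mathbf{X}}

\begin{document}

\title{\bf Efficient Interval Estimation of Bounded Means under Inverse Sampling, with No Correction for Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a confidence interval for the mean of a $[0,1]$-valued variable that is sampled until the sum of the observations reaches a threshold. Its coverage is guaranteed for every distribution, threshold and level, and on every sample it lies inside the interval of Chen (2008). Its length is asymptotically optimal in the Gaussian, moderate deviation and large deviation regimes. The main step is to show that a fixed-sample test of Zhu and Duchi keeps its level under this stopping rule. We also show that Gaffke's test does not.
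\end{abstract}

\section{Inverse Sampling}

When the order of magnitude of a mean is unknown, it is natural to let the data decide how many observations to take. Let $X_1,X_2,\dots$ be independent copies of a variable $X\in[0,1]$ with mean $\mu\in(0,1)$ and variance $\sigma^2$. \emph{Inverse sampling} with threshold $\gamma>0$ produces
\[
N=\min\{n: X_1+\dots+X_n\ge\gamma\},\qquad \bX=(X_1,\dots,X_N).
\]
The scheme goes back to Haldane \cite{Haldane} for Bernoulli variables and is a standard tool of Monte Carlo estimation \cite{Dagum}.

Fix $\delta\in(0,1)$, put $\alpha=\delta/2$, and let $\kl(q,m)=q\ln\frac qm+(1-q)\ln\frac{1-q}{1-m}$. Chen \cite[Theorem 1]{Chen} proved that $\Pr\{\mu_-<\mu<\mu_+\}\ge1-\delta$, where $\mu_-<\gamma/N$ and $\mu_+>\gamma/(N-1)$ solve
\begin{equation}\label{chen}
N\kl\Big(\frac\gamma N,\mu_-\Big)=\ln\frac1\alpha,\qquad
(N-1)\kl\Big(\frac\gamma{N-1},\mu_+\Big)=\ln\frac1\alpha ,
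\end{equation}
with $\mu_+=1$ if $N\le\gamma+1$. This interval has two sources of excess length. It charges every distribution the Bernoulli variance $\mu(1-\mu)$, and it has $\sqrt{2\ln(1/\alpha)}$ in place of the normal quantile. Sharper tail bounds \cite{Bentkus}, or a random reduction to Bernoulli data followed by Huber's scheme \cite{Huber}, address only the second. Confidence sequences \cite{WSR} adapt to the variance and may be used at time $N$, but they pay for being valid at all times.

Much more is known when the sample size is fixed. Vlassis and Thomas \cite{VT} proved the validity of Gaffke's test \cite{Gaffke}. Ming et al.\ \cite{Ming} showed that the resulting interval is efficient in the three regimes named in the abstract. Martinez-Taboada and Ramdas \cite{MR} obtained efficient betting intervals for a known horizon. Closest to our work, Zhu and Duchi \cite{ZD} introduced a generalization $T_{\rm bin+}$ of the binomial $p$-value, and proved that it is valid and has optimal local power. Deep et al.\ \cite{Deep} consider a random sample size set by a budget, with costs independent of the observations.

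Under inverse sampling, large observations bring the experiment to an early end. This pushes the sample mean upward and endangers the lower confidence limit. The danger is real: Gaffke's lower limit loses its level at every $\gamma$ and every $\alpha$ (Theorem \ref{t:gaffke}). Our aim is to show that the limits obtained from $T_{\rm bin+}$ keep their level without any adjustment, and that they remove both defects of \eqref{chen}.

\section{Interval Estimation}

Let $x=(x_1,\dots,x_n)\in[0,1]^n$ have largest entry $b=x_{i_*}>0$. For $0<m<b$ put
\begin{equation}\label{p}
f(\lambda)=\prod_{i\ne i_*}\big(1+\lambda(x_i-m)\big),\qquad
p(x,m)=\frac{\int_{-1/(b-m)}^{0}f(\lambda)\,d\lambda}{\int_{-1/(b-m)}^{1/m}f(\lambda)\,d\lambda}.
\end{equation}
This is the statistic $T_{\rm bin+}(x/m)$ of \cite{ZD}. The substitution $\lambda=s/(1+sm)$ turns $f(\lambda)\,d\lambda$ into
\[
(1+sm)^{-n-1}\prod_{i\ne i_*}(1+sx_i)\,ds,\qquad -1/b<s<\infty .
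\]
This density increases with $m$ where $s<0$ and decreases with $m$ where $s>0$. Its mass on $s>0$ diverges as $m\downarrow0$, and its mass on $s<0$ diverges as $m\uparrow b$. Hence $p(x,\cdot)$ increases continuously and strictly from $0$ to $1$. Define $L(x)$ and $U(x)$ by
\[
p(x,L(x))=\alpha,\qquad U(x)=1-L(1-x_1,\dots,1-x_n),
\]
with $L(0,\dots,0)=0$. Computing them requires only integration of a polynomial and bisection. Our main result is the following.

\begin{theorem}\label{t:main}
Let $\gamma>0$ and $\delta\in(0,1)$. Put $\underline\mu=L(\bX)$ and $\overline\mu=\min\{U(\bX),\mu_+\}$. Then
\[
\Pr\{\mu\le\underline\mu\}\le\frac\delta2,\qquad \Pr\{\mu\ge\overline\mu\}\le\frac\delta2,
\]
so that $\Pr\{\underline\mu<\mu<\overline\mu\}\ge1-\delta$. Moreover, $\mu_-\le\underline\mu$ and $\overline\mu\le\mu_+$ on every sample.
\end{theorem}

Note that taking the smaller of two upper limits costs nothing in level. On binary data, $L$ and $U$ are the Clopper--Pearson limits \cite{CP}. In particular, $\underline\mu$ is then the classical exact lower limit of inverse binomial sampling, and its error equals $\delta/2$ for suitable Bernoulli means. So for the lower limit nothing is lost by not knowing that $X$ is Bernoulli. The limit $U$ is somewhat larger than the exact negative binomial upper limit.

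The coverage statement rests on a result for a whole class of stopping rules.

\begin{theorem}\label{t:rules}
Let $\cC$ be a Borel family of finite sequences in $[0,1]$ that contains the empty sequence and is closed under permuting, deleting and decreasing entries. Suppose that $N=\min\{n:(X_1,\dots,X_n)\notin\cC\}$ is almost surely finite. Then
\[
\Pr\{\mu\le L(X_1,\dots,X_N)\}\le\alpha,\qquad \Pr\{\mu\ge U(X_1,\dots,X_N)\}\le\alpha .
\]
\end{theorem}

Both theorems are proved in Appendix A. Theorem \ref{t:rules} covers sampling until $\sum\psi(X_i)\ge\gamma$ for any nondecreasing cost $\psi\ge0$, with or without a cap on the sample size. It therefore includes truncated inverse sampling \cite{ChenT}. For constant $N$ it is the i.i.d.\ case of \cite[Theorem 4.2]{ZD}. The proof there leaves out one observation at a time, which is not enough once that observation affects $N$. We use instead an identity in which two observations are left out (Lemma \ref{l:id}), and a matching pointwise inequality (Lemma \ref{l:two}).

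We turn to the length of the interval. Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{t:wald}
There is a constant $C$, depending only on $\delta$, such that for all $n\ge1$ and $x\in[0,1]^n$,
\[
\Big|L(x)-\Big(\bar x-\frac{z\sqrt V}{n}\Big)\Big|\le\frac Cn,\qquad
\Big|U(x)-\Big(\bar x+\frac{z\sqrt V}{n}\Big)\Big|\le\frac Cn,
\]
where $\bar x$ is the mean of $x$ and $V=\sum_i(x_i-\bar x)^2$.
\end{theorem}

See Appendix B for the proof. On an inverse sample $C/n\le C\bar x/\gamma$, so the relative distance from the normal-theory limits is $O(1/\gamma)$ however small $\mu$ may be. As $\gamma\to\infty$ we have $N/\gamma\to1/\mu$ almost surely. Theorem \ref{t:wald} and a Taylor expansion of \eqref{chen} then give, almost surely,
\begin{equation}\label{width}
\sqrt\gamma\,\big(U(\bX)-L(\bX)\big)\to2z\sigma\sqrt\mu,\qquad
\frac{U(\bX)-L(\bX)}{\mu_+-\mu_-}\to\frac{z}{\sqrt{2\ln(2/\delta)}}\cdot\frac{\sigma}{\sqrt{\mu(1-\mu)}} .
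\end{equation}
At $95\%$ confidence the last limit is about $0.72$ for Bernoulli variables and $0.42$ for the uniform distribution. The next theorem shows that no further constant factor can be gained, even when $\delta$ decreases with $\gamma$.

\begin{theorem}\label{t:opt}
Let $\gamma\to\infty$, and let $\delta=\delta(\gamma)$ satisfy $\limsup\delta<1$ and $\ln(1/\delta)=O(\gamma)$. Let $\cI_\gamma$ be any intervals, computed from the inverse sample, with coverage at least $1-\delta$ for every distribution on $[0,1]$ with mean in $(0,1)$. Then there is no distribution with $\sigma>0$, and no $\rho<1$, for which
\[
\Pr\big\{\operatorname{length}(\cI_\gamma)\le\rho\,\big(U(\bX)-L(\bX)\big)\big\}\to1 .
\]
\end{theorem}

Appendix C contains the proof. Since $\overline\mu-\underline\mu\le U(\bX)-L(\bX)$, our interval is efficient under inverse sampling in the same three regimes as Gaffke's interval is for fixed samples \cite{Ming}.

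One may ask whether Gaffke's limits could replace $L$ and $U$ in Theorem \ref{t:main}. His lower limit $G(x)$ is the $\alpha$-quantile of $\sum_{i=1}^nx_iE_i/\sum_{i=0}^nE_i$, where the $E_i$ are independent standard exponential variables. Appendix D shows that the answer is no.

\begin{theorem}\label{t:gaffke}
For every $\gamma>0$ and $\alpha\in(0,1)$ there is a three-point distribution on $[0,1]$ for which inverse sampling gives $\Pr\{G(\bX)>\mu\}>\alpha$.
\end{theorem}

\section{Conclusion}

Inverse sampling admits a nonrandomized confidence interval with guaranteed coverage that is never longer than \eqref{chen} and is optimal to first order. It needs no assumptions beyond those of \cite{Chen}, although it uses the observed values as well as their number. We do not know whether Theorem \ref{t:rules} remains true without closure under decreasing entries.

\appendix

\section{Proof of Theorems \ref{t:main} and \ref{t:rules}}

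We begin with notation and six lemmas. Fix $a>0$. A \emph{list} is a finite sequence of numbers in $[-a,\infty)$. We write $w^i$ and $w^{ij}$ for the list $w$ with the indicated entries deleted, and put $M_w(\lambda)=\prod_i(1+\lambda w_i)$. If $w$ has length $n$, then
\begin{equation}\label{alg1}
\sum_iw_iM_{w^i}=M_w',\qquad (w_j-w_l)M_{w^{jl}}=w_jM_{w^j}-w_lM_{w^l},
\end{equation}
and consequently, for each $l$,
\begin{equation}\label{alg2}
\sum_{j\ne l}(w_j-w_l)M_{w^{jl}}+nw_lM_{w^l}=M_w' .
\end{equation}

Let $\beta>0$. A \emph{weight} is an absolutely continuous nondecreasing function $\kappa:[-1/\beta,0]\to(0,1]$ with $\kappa(0)=1$. For lists $v$ with entries at most $\beta$, and $u\in[0,1]$, define
\[
I(v)=\int_0^{1/a}M_v,\qquad J(v)=\int_{-1/\beta}^0\kappa M_v,\qquad R(v)=\frac{J(v)}{I(v)+J(v)},
\]
\[
h_u(v)=\min\{uI(v),(1-u)J(v)\}.
\]
Thus $h_u(v)$ equals its \emph{first branch} $uI(v)$ if $u\le R(v)$, and its \emph{second branch} $(1-u)J(v)$ if $u\ge R(v)$. For $\beta\le0$ we set $h_u=uI$.

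For fixed $\beta$ and $\kappa$, raising an entry raises $I$ and lowers $J$, so it lowers $R$. Deleting an entry has the same effect as replacing it by $0$. In particular,
\begin{equation}\label{order}
w_j\le w_l\ \Rightarrow\ R(w^j)\le R(w^l),\qquad\quad w_j\le0\ \Rightarrow\ R(w^{jl})\le R(w^l).
\end{equation}
When we work with a list $w$ and its sublists, we take $\beta=\max w$ for all of them. We take $\kappa\equiv1$ unless another weight is named. Let $\varphi(w)$ be the indicator that $\beta>0$ and that, with $\kappa\equiv1$, $R(w^i)\le\alpha$ for all $i$. By \eqref{p} and \eqref{order},
\begin{equation}\label{phi}
\varphi(x_1-m,\dots,x_n-m)=\one\{m\le L(x)\}\qquad\text{when }a=m .
\end{equation}

For $\kappa\equiv1$, the function $h_u$, the next lemma and its proof by differentiation in $u$ are due to Zhu and Duchi \cite[proof of Theorem 4.2]{ZD}. We need a weighted version.

\begin{lemma}\label{l:one}
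For every nonempty list $w$ and every weight, $\alpha+\sum_iw_ih_\alpha(w^i)\ge0$.
\end{lemma}

\begin{proof}
If $\beta\le0$, the expression equals $\alpha M_w(1/a)\ge0$ by \eqref{alg1}. Let $\beta>0$. The function $e(u)=u+\sum_iw_ih_u(w^i)$ is continuous and piecewise linear, and $e(0)=0$. Put $t_i=w_i(I+J)(w^i)$ and $T=\{i:R(w^i)>u\}$. Since $M_w(-1/\beta)=0$, we have $\sum_iw_iJ(w^i)=\int\kappa M_w'=1-\int\kappa'M_w$. Away from the breakpoints, therefore,
\[
e'(u)=\int_{-1/\beta}^0\kappa'M_w+\sum_{i\in T}t_i=M_w(1/a)-\sum_{i\notin T}t_i .
\]
By \eqref{order}, either $w_i\ge0$ for all $i\in T$, or $w_i<0$ for all $i\notin T$. In both cases $e'(u)\ge0$.
\end{proof}

For a list $w$ of length $n$ and an index $l$, define
\[
A_l(w)=\alpha+\sum_{j\ne l}(w_j-w_l)h_\alpha(w^{jl})+nw_lh_\alpha(w^l).
\]
We shall bound the average of $A_l$ over the entries that could have been observed last.

\begin{lemma}\label{l:two}
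Let $T$ be a set of indices such that $w_j\le w_l$ whenever $l\in T$ and $j\notin T$. Then
\[
\sum_{l\in T}A_l(w)\ge|T|\,\varphi(w).
\]
\end{lemma}

\begin{proof}
Integrating \eqref{alg2} gives the following fact.
\begin{quote}
$(*)$ If every $h_\alpha$ in $A_l(w)$ is replaced by its first branch, the result is $\alpha M_w(1/a)\ge0$. If $\beta>0$ and every $h_\alpha$ is replaced by its second branch, the result is $1$.
\end{quote}
This settles the case $\beta\le0$, so let $\beta>0$. The terms with $j,l\in T$ cancel in pairs. Hence $\sum_{l\in T}A_l(w)=Q(\alpha)$, where
\begin{equation}\label{Q}
Q(u)=u|T|+\sum_{l\in T,\ j\notin T}(w_j-w_l)h_u(w^{jl})+n\sum_{l\in T}w_lh_u(w^l).
\end{equation}
All the coefficients $w_j-w_l$ here are nonpositive. If $\varphi(w)=1$, each $h_\alpha(w^l)$ is on its second branch. Bounding each $h_\alpha(w^{jl})$ by its second branch and using $(*)$, we get $Q(\alpha)\ge|T|$. It remains to show that $Q(\alpha)\ge0$ in all cases.

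\emph{Case (i): $w_j\le0$ for all $j\notin T$.} Put $t_i=w_i(I+J)(w^i)$. By \eqref{alg1},
\[
(w_j-w_l)(I+J)(w^{jl})=t_j-t_l,\qquad \sum_it_i=M_w(1/a)\ge0 .
\]
Let $u$ not be a breakpoint of any term in \eqref{Q}, and let $T'=\{l\in T:R(w^l)>u\}$. If $l\in T'$ and $j\notin T'$, then $w_j\le w_l$ by \eqref{order} and the hypothesis on $T$, so $t_j\le t_l$.

If all terms of \eqref{Q} were on the second branch, $Q$ would be constant by $(*)$. Moving a term to the first branch adds its coefficient times $I+J$ to the derivative. By \eqref{order}, a term $h_u(w^{jl})$ can be on the first branch only if $l\in T'$. Therefore
\[
Q'(u)\ge n\sum_{l\in T'}t_l+\sum_{l\in T',\ j\notin T'}(t_j-t_l)=|T'|\sum_it_i\ge0 .
\]
Since $Q$ is continuous and $Q(0)=0$, we have $Q(\alpha)\ge0$.

\emph{Case (ii): $w_j>0$ for some $j\notin T$.} Then $0<w_l\le\beta$ for every $l\in T$, and we show that each such $A_l(w)$ is nonnegative. Keeping $\beta$ fixed, consider the affine function
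\[
B(y)=\alpha+\sum_{j\ne l}(w_j-y)h_\alpha(w^{jl})+nyh_\alpha(w^l),\qquad B(w_l)=A_l(w).
\]
At $y=\beta$ all coefficients $w_j-y$ are nonpositive. Bound each $h_\alpha(w^{jl})$ by the branch on which $h_\alpha(w^l)$ lies. Then $(*)$, applied to $w$ with $w_l$ replaced by $\beta$, gives $B(\beta)\ge0$. If $w_l=\beta$ we are done. Otherwise $\max w^l=\beta$, and Lemma \ref{l:one} applied to $w^l$ gives $B(0)\ge0$. Hence $B(w_l)\ge0$.
\end{proof}

In Lemmas \ref{l:id}--\ref{l:upper}, $N$ is a \emph{bounded} stopping rule of the kind described in Theorem \ref{t:rules}. Because $\cC$ is closed under deletion, $N>n$ if and only if $(X_1,\dots,X_n)\in\cC$.

\begin{lemma}\label{l:id}
Let $Y_i=X_i-\mu$ and $W=(Y_1,\dots,Y_N)$. Let $k(v;y,y')$ be measurable, bounded for each length of $v$, symmetric in the entries of $v$, and antisymmetric in $(y,y')$. Then
\[
\E\Big[\sum_{j<N}k(W^{jN};Y_j,Y_N)+N\,k(W^N;Y_N,Y_{N+1})\Big]=0 .
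\]
\end{lemma}

\begin{proof}
Put $k_n=k(Y_1,\dots,Y_{n-1};Y_n,Y_{n+1})$. Exchanging $Y_n$ and $Y_{n+1}$ changes the sign of $k_n$ and preserves both of the events $\{N>n-1\}$ and $\{N>n+1\}$. So $k_n$ integrates to zero over each of them, and hence over their difference:
\[
\E[k_n;N=n]+\E[k_n;N=n+1]=0 .
\]
The event $\{N=n+1\}$ is symmetric in $Y_1,\dots,Y_n$. Thus
\[
n\,\E[k_n;N=n+1]=\E\Big[\sum_{j<N}k(W^{jN};Y_j,Y_N);\ N=n+1\Big].
\]
Multiply the first identity by $n$ and sum over $n\ge1$.
\end{proof}

\begin{lemma}\label{l:lower}
$\Pr\{\mu\le L(X_1,\dots,X_N)\}\le\alpha$.
\end{lemma}

\begin{proof}
Take $a=\mu$, and write $h_\alpha(v;\beta)$ to show the dependence on $\beta$. This function is nonincreasing in $\beta\ge\max v$. Apply Lemma \ref{l:id} with
\[
k(v;y,y')=(y-y')\,h_\alpha\big(v;\max(v,y,y')\big).
\]
Let $\beta=\max W$. The terms with $j<N$ are exactly those of $A_N(W)$. For the remaining term,
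\[
k(W^N;Y_N,Y_{N+1})\ge(Y_N-Y_{N+1})\,h_\alpha(W^N;\beta).
\]
Indeed, equality holds if $Y_{N+1}\le\beta$, and otherwise the factor $Y_N-Y_{N+1}$ is negative. Since $Y_{N+1}$ has mean zero and is independent of $W$, we obtain $\E A_N(W)\le\alpha$.

Fix $n$, and write $x=(X_1,\dots,X_n)$, $w=(Y_1,\dots,Y_n)$ and $T=\{l:x^l\in\cC\}$. Then $\{N=n\}=\{x\notin\cC,\ n\in T\}$. By exchangeability,
\[
\E[A_N(W)-\varphi(W);N=n]=\frac1n\,\E\Big[\sum_{l\in T}\big(A_l(w)-\varphi(w)\big);\ x\notin\cC\Big].
\]
If $l\in T$ and $x_j\ge x_l$, then $x^j$ arises from $x^l$ by decreasing an entry and permuting, so $j\in T$. Lemma \ref{l:two} therefore applies, and the right side is nonnegative. Summing over $n$ gives $\E\varphi(W)\le\alpha$, which is the claim by \eqref{phi}.
\end{proof}

\begin{lemma}\label{l:upper}
$\Pr\{\mu\ge U(X_1,\dots,X_N)\}\le\alpha$.
\end{lemma}

\begin{proof}
Now let $Y_i=\mu-X_i$, $a=1-\mu$ and $W=(Y_1,\dots,Y_N)$. By \eqref{phi} we must show that $\E\varphi(W)\le\alpha$. Note that $N$ is nondecreasing in each $Y_i$.

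Let $Y'$ be an independent copy of $Y_1$, and put $c(\lambda)=\E(1+\lambda Y')_+$ for $\lambda\le0$. This function is convex and Lipschitz, and $c\ge1=c(0)$, so it is nonincreasing. For almost every $\lambda$,
\begin{equation}\label{cprime}
\E[Y';1+\lambda Y'>0]=c'(\lambda),\qquad \Pr\{1+\lambda Y'>0\}=c(\lambda)-\lambda c'(\lambda).
\end{equation}
For a list $v$ of length $r$ and a number $y$, define
\[
\tilde J(v;y)=\int_{-\infty}^0\one\{1+\lambda y>0\}\,\frac{\prod_j(1+\lambda v_j)_+}{c(\lambda)^{r+2}}\,d\lambda\in[0,\infty],
\]
and $g(v;y)=\min\{\alpha I(v),(1-\alpha)\tilde J(v;y)\}$. Appending $Y'$ to $v$ preserves both $I$ and $\tilde J$ in expectation. So for fixed $y$, $g(\cdot\,;y)$ is a supermartingale as observations are appended. Put
\[
e(w)=\alpha+\sum_i\E\big[(w_i-Y')\,g(w^i;w_i\vee Y')\big].
\]
It suffices to show that $\E e(W)\le\alpha$ and that $e\ge\varphi$.

Fix $i$, and condition on values of $Y_1,\dots,Y_{i-1}$ for which $N\ge i$. Let $H(y,y')$ be the expectation of $g(W^i;y\vee y')$ when $Y_i$ is set equal to $y$. With $Y_i$ set to a given value, $N$ is a bounded stopping time for $Y_{i+1},Y_{i+2},\dots$, and it is nondecreasing in that value. Optional stopping gives $H(y,y')\le H(y',y)$ for $y>y'$. Hence
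\[
\E[(Y_i-Y')H(Y_i,Y')]=\tfrac12\E\big[(Y_i-Y')\big(H(Y_i,Y')-H(Y',Y_i)\big)\big]\le0 .
\]
Removing the conditioning and summing over $i$ gives $\E e(W)\le\alpha$.

Next fix $w$ of length $n$, with $\beta=\max w$. The function $y'\mapsto g(w^i;w_i\vee y')$ is nonincreasing, and it has a constant value $g_i$ on $y'\le\beta$. Since $w_i-y'<0$ for $y'>\beta$, and $\E Y'=0$, we get
\[
e(w)\ge\alpha+\sum_iw_ig_i .
\]
If $\beta\le0$, this is at least $\alpha M_w(1/a)\ge0$, because $g_i\le\alpha I(w^i)$. If $\beta>0$, then $g_i=h_\alpha(w^i)$ for the weight $\kappa=c^{-n-1}$, and $e(w)\ge0$ by Lemma \ref{l:one}.

Finally let $\varphi(w)=1$. As $\tilde J(w^i;w_i\vee y')\le\int_{-1/\beta}^0M_{w^i}$, every $g$ in $e(w)$ equals $(1-\alpha)\tilde J$. By \eqref{cprime} and \eqref{alg1},
\begin{align*}
e(w)&=\alpha+(1-\alpha)\int_{-1/\beta}^0c^{-n-1}\sum_iM_{w^i}\big(w_ic-(1+\lambda w_i)c'\big)\,d\lambda\\
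&=\alpha+(1-\alpha)\int_{-1/\beta}^0(M_wc^{-n})'\,d\lambda=1 .\qedhere
\end{align*}
\end{proof}

The last lemma compares $p$ with Hoeffding's bound \cite{Hoeffding}, on which \eqref{chen} is based.

\begin{lemma}\label{l:kl}
If $x\in[0,1]^n$ has mean $q$ and $0<m<q$, then $p(x,m)\le e^{-n\kl(q,m)}$.
\end{lemma}

\begin{proof}
Dividing $x$ and $m$ by $b=\max x$ leaves $p$ unchanged. Joint convexity of $\kl$ gives $\kl(q,m)\le b\kl(q/b,m/b)$. So we may assume $b=1$. If $n=1$, both sides equal $m$, so let $n\ge2$. Write $P_-$ and $P_+$ for the integrals of $f$ over $[-1/(1-m),0]$ and $[0,1/m]$. We must show that $(e^{n\kl(q,m)}-1)P_-\le P_+$. Put
\[
S=nq\ge1,\qquad r=\frac{1-m}m,\qquad d=\frac{q-m}{1-m},\qquad t=\frac{n(1-d)}{n-1}\in\Big[0,\frac n{n-1}\Big].
\]
The numbers $x_i-m$, $i\ne i_*$, have mean $(1-m)(1-t)$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{Pminus}
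(1-m)P_-\le\int_0^1\big(1-(1-t)u\big)^{n-1}du=\frac1n\sum_{j=0}^{n-1}t^j .
\end{equation}
For $0\le u<1$ we have
\[
1+\frac um(x_i-m)=x_i(1+ru)+(1-x_i)(1-u)\ge(1+ru)^{x_i}(1-u)^{1-x_i}.
\]
Hence $mP_+\ge\int_0^1g$, where $g(u)=(1+ru)^{S-1}(1-u)^{n-S}$.

Let $\psi(u)=(d-u)_+/(1-u)$. The function $(1+ru)g(u)$ equals $1$ at $0$ and $e^{n\kl(q,m)}$ at $d$, and its derivative between these points is $nrg\psi$. Now $\psi$ is nonincreasing and $g(u)/(1-u)^{n-1}$ is nondecreasing. Chebyshev's association inequality for the density $n(1-u)^{n-1}$ yields
\begin{equation}\label{Pplus}
e^{n\kl(q,m)}-1=nr\int_0^1g\psi\le nrD\int_0^1g\le n(1-m)DP_+,
\end{equation}
where
\[
D=\int_0^1n(1-u)^{n-1}\psi(u)\,du=\frac{nd-1+(1-d)^n}{n-1}=1-t+\varepsilon t^n,\qquad \varepsilon=\frac1n\Big(1-\frac1n\Big)^{n-1}.
\]
Since $t\le n/(n-1)$, we have $\varepsilon\sum_{j<n}t^j\le1$. Therefore $D\sum_{j<n}t^j\le(1-t^n)+t^n=1$. Multiplying \eqref{Pminus} by \eqref{Pplus} completes the proof.
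\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rules}]
For an integer $r\ge1$, the rule $\min\{N,r\}$ comes from the members of $\cC$ of length less than $r$. This family has the same closure properties as $\cC$. Apply Lemmas \ref{l:lower} and \ref{l:upper} to it and let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Inverse sampling is the rule given by $\cC=\{x:\sum x_i<\gamma\}$, so $\Pr\{\mu\le\underline\mu\}\le\alpha$ by Theorem \ref{t:rules}. The mean of $\bX$ is at least $\gamma/N$. Lemma \ref{l:kl} and \eqref{chen} give $p(\bX,\mu_-)\le\alpha$, that is, $\mu_-\le\underline\mu$. The inequality $\overline\mu\le\mu_+$ holds by definition.

For the upper error, let $r$ be the least positive integer with $\gamma/r<\mu$ and $r\kl(\gamma/r,\mu)\ge\ln(1/\alpha)$. Put $N'=\min\{N,r\}$. We claim that
\[
\{\mu\ge\overline\mu\}\subseteq\{\mu\ge U(X_1,\dots,X_{N'})\}.
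\]
If $N>r$, the first $r$ observations have mean below $\gamma/r$. Lemma \ref{l:kl}, applied to the values $1-X_i$ with $m=1-\mu$, then gives $\mu\ge U(X_1,\dots,X_r)$. If $N\le r$, then $\mu<\mu_+$, since otherwise $N-1$ would have both properties that define $r$. In that case $\mu\ge\overline\mu$ forces $\mu\ge U(\bX)$, and $N'=N$. This proves the claim, and Lemma \ref{l:upper} for the rule $N'$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{t:wald}}

By symmetry it is enough to treat $L$, and we may assume $x\ne0$. All implied constants depend only on $\alpha$. Take $m=L(x)$ in \eqref{p}. The range of integration contains $[-1,1]$, and we set $f=0$ outside that range. Put
\[
\tau=\sum_{i\ne i_*}(x_i-m),\quad V_0=\sum_{i\ne i_*}(x_i-m)^2,\quad s=\max\{1,\sqrt{V_0}\},\quad \theta=\frac\tau s,\quad g(u)=f(u/s).
\]
Then $g$ is log-concave, $g(0)=1$ and $g(u)\le e^{\theta u}$. The negative half-line carries the fraction $\alpha$ of its integral. Taylor's formula gives
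\begin{equation}\label{taylor}
\Big|\ln g(u)-\theta u+\frac{V_0u^2}{2s^2}\Big|\le\frac{|u|^3}s\qquad(|u|\le s/2).
\end{equation}

If $\theta>0$, then $\int_{-\infty}^0g\le1/\theta$, while $\int_0^{1/2}g\ge e^{-1/4}/2$ by \eqref{taylor}. This bounds $\theta$ from above in terms of $\alpha$. The mirror argument bounds it from below, so $|\theta|\le C_1$ with $C_1=C_1(\alpha)$.

We show next that
\begin{equation}\label{tau}
\tau=z\sqrt{V_0}+O(1).
\end{equation}
This is clear if $s\le32C_1+1$. Otherwise $s=\sqrt{V_0}$, and \eqref{taylor} gives
\[
|g(u)-e^{\theta u-u^2/2}|\le\frac{|u|^3}s\,e^{\theta u-u^2/4}\qquad(|u|\le s/4).
\]
It also gives $\ln g(\pm s/4)\le-s^2/128$, so $g(u)\le e^{-s|u|/32}$ for $|u|\ge s/4$ by log-concavity. Hence $\int|g(u)-e^{\theta u-u^2/2}|\,du=O(1/s)$, and $\alpha=\Phi(-\theta)+O(1/s)$. As $\theta$ is bounded, $\theta=z+O(1/s)$, which is \eqref{tau}.

Finally put $t=n(\bar x-m)$. Then $|t-\tau|\le1$ and $V_0=V+t^2/n-(b-m)^2$. Since $V_0\le n$, \eqref{tau} shows that $t^2/n=O(1)$. So $V_0=V+O(1)$, and $t=z\sqrt V+O(1)$. \qed

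\section{Proof of Theorem \ref{t:opt}}

The lower bounds below are standard change-of-measure arguments; compare \cite{Deep,Ming}. For small $\delta$, the matching upper bounds come from the following lemma.

\begin{lemma}\label{l:bet}
In \eqref{p}, $p(x,m)\,f(\lambda_0)\le1$ for every $\lambda_0\in[0,1/m]$.
\end{lemma}

\begin{proof}
For $\lambda\le0$ we have $1+(\lambda+\lambda_0)y\ge(1+\lambda y)(1+\lambda_0y)$. Hence $f(\lambda+\lambda_0)\ge f(\lambda)f(\lambda_0)$ on $[-1/(b-m),0]$. Integrate over this interval.
\end{proof}

Suppose that the probability in Theorem \ref{t:opt} tends to $1$ for some law $F$ with $\sigma>0$ and some $\rho\in(0,1)$. Put $\ell=\ln(1/\alpha)$. After passing to a subsequence we are in one of three cases.

\medskip
\emph{Case (i): $\delta\to\delta_0\in(0,1)$.} Let $z_0=\Phi^{-1}(1-\delta_0/2)$ and $\eta=\sqrt{\mu/\gamma}$, and choose $d$ with $2\rho z_0<d<2z_0$. By \eqref{width} and the monotonicity of $L$ and $U$ in $\delta$, the length of $\cI_\gamma$ is less than $d\sigma\eta$ with probability tending to $1$.

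Fix an integer $K$. For $1\le j\le K$ and large $\gamma$, let $F_j$ have density $1+jd\eta(x-\mu)/\sigma$ with respect to $F$. Its mean is $\mu_j=\mu+jd\sigma\eta$. Let $\Lambda_j$ be the likelihood ratio of the stopped sample under $F_j$ relative to $F$. Expand its logarithm and use Anscombe's central limit theorem for stopped sums. Under $F$, the vector $(\Lambda_j)$ converges in law to $(e^{jdZ-j^2d^2/2})$ with $Z$ standard normal. All these variables are nonnegative with mean one, so the $\Lambda_j$ are uniformly integrable. An interval shorter than $d\sigma\eta$ contains at most one $\mu_j$. Hence
\[
K(1-\delta)\le\sum_j\E[\Lambda_j;\mu_j\in\cI_\gamma]\le\E\max_j\Lambda_j+o(1).
\]
The right side tends to $\int\max_j\Phi'(u-jd)\,du=1+(K-1)(2\Phi(d/2)-1)$. Letting $K\to\infty$ gives $1-\delta_0\le2\Phi(d/2)-1$. This contradicts $d<2z_0$.

\medskip
In the other two cases $\ell\to\infty$, and we use the following observation. Let $F'$ be a law with mean $m'\in(0,1)$ and $F\ll F'$, which may depend on $\gamma$. Suppose that, for some $\varepsilon>0$, we have $\sum_{i\le N}\ln\frac{dF}{dF'}(X_i)\le(1-\varepsilon)\ell$ with $F$-probability tending to $1$. Then, under $F$,
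\begin{equation}\label{com}
\Pr\{m'\notin\cI_\gamma\}\le e^{(1-\varepsilon)\ell}\delta+o(1)\to0 .
\end{equation}

\emph{Case (ii): $\ell\to\infty$ and $\ell/\gamma\to0$.} Let $\eta=\sqrt{2\mu\ell/\gamma}$. For fixed $t>0$ put $m=\mu-t\sigma\eta$ and $\lambda=t\eta/\sigma$. Since $\sum_{i\le N}(X_i-\mu)=O_P(\sqrt\gamma)$ and $N\eta^2\sim2\ell$, a Taylor expansion shows that both
\[
\sum_{i\le N}\ln\big(1+\lambda(X_i-m)\big)\qquad\text{and}\qquad-\sum_{i\le N}\ln\big(1-\lambda(X_i-\mu)\big)
\]
equal $(t^2+o_P(1))\ell$. Deleting one term does not change this. For $t>1$, the first sum and Lemma \ref{l:bet} give $\Pr\{L(\bX)\ge m\}\to1$. For $t<1$, apply \eqref{com} to $dF'=(1-\lambda(x-\mu))\,dF$, which has mean $m$. This gives $\Pr\{m\in\cI_\gamma\}\to1$.

The same arguments apply to $1-X$. Thus $U(\bX)-L(\bX)\le(2+o_P(1))\sigma\eta$, while $\cI_\gamma$ has length at least $(2-o_P(1))\sigma\eta$. This is a contradiction.

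\medskip
\emph{Case (iii): $\ell/\gamma\to c\in(0,\infty)$.} We use the duality theorem of Honda and Takemura \cite{HT}. With $F'$ ranging over laws on $[0,1]$, it states that for $0<m\le\mu$,
\[
\mathcal K(m):=\inf\{\mathrm{KL}(F\|F'):F'\text{ has mean at most }m\}=\max_{0\le\lambda\le1/m}\E\ln\big(1+\lambda(X-m)\big).
\]
The first expression is convex and nonincreasing in $m$. The second lies between $0$ and $\ln(\mu/m)$. So $m_0=\inf\{m>0:\mathcal K(m)<c\mu\}$ is less than $\mu$, with $\mathcal K>c\mu$ on $(0,m_0)$ and $\mathcal K<c\mu$ on $(m_0,\mu]$.

Recall that $\ell/N\to c\mu$. For $0<m<m_0$, Lemma \ref{l:bet} and the law of large numbers give $L(\bX)\ge m$ eventually; the deleted factor is at most $1/m$. For $m_0<m<\mu$, choose $F'$ with mean at most $m$ and $\mathrm{KL}(F\|F')<c\mu$. By \eqref{com}, $\cI_\gamma$ contains the mean of $F'$ with probability tending to $1$.

Let $m_1>\mu$ be the corresponding point on the upper side. Then $U(\bX)-L(\bX)\le m_1-m_0+o_P(1)$, while $\cI_\gamma$ has length at least $m_1-m_0-o_P(1)$. This is again a contradiction. \qed

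\section{Proof of Theorem \ref{t:gaffke}}

Let $\Gamma_j=E_1+\dots+E_j$, with distribution function $H_j$ and $\alpha$-quantile $q_j$. Put
\[
g_j=\frac{q_jH_j'(q_j)}{j}=\frac{e^{-q_j}q_j^{\,j}}{j!}.
\]

\begin{lemma}\label{l:gamma}
For all $k\ge1$ and $\alpha\in(0,1)$, $g_k>g_{k+1}$.
\end{lemma}

\begin{proof}
As a function of $\alpha$, $g_j$ tends to $0$ at both ends of $(0,1)$ and has derivative $1-q_j/j$. So $g_k-g_{k+1}$ has derivative $q_{k+1}/(k+1)-q_k/k$. The ratio of the density of $\Gamma_{k+1}/(k+1)$ to that of $\Gamma_k/k$ is a constant multiple of $te^{-t}$. The difference of these densities therefore has signs $-,+,-$. It follows that the difference of the distribution functions has signs $-,+$, and the difference of the quantiles has signs $+,-$. Thus $g_k-g_{k+1}$ first rises strictly from $0$ and then falls strictly to $0$.
\end{proof}

Let $k=\lceil\gamma\rceil$ and $0<\varepsilon<1/(k+1)$. Let $\xi$ take the values $1$ and $1-\varepsilon$ with equal probability. Let $X=\gamma\xi/k$ with probability $\pi$, and $X=0$ otherwise. Then $\mu=\pi(\gamma/k)(1-\varepsilon/2)$.

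Write $\xi_1,\xi_2,\dots$ for the values of $\xi$ at the successive nonzero observations. Sampling stops at the $K$th of them, where $K=k$ if $\xi_1=\dots=\xi_k=1$ and $K=k+1$ otherwise. Let $q(\xi_1,\dots,\xi_K)$ be the $\alpha$-quantile of $\sum_{i\le K}\xi_iE_i$, with the $\xi_i$ held fixed.

Condition on the $\xi_i$ and let $\pi\to0$. Then $\pi N$ converges in law to $\Gamma_K$. Since $\sum_{i=0}^nE_i/n\to1$, we also have $N\,G(\bX)\to(\gamma/k)\,q(\xi_1,\dots,\xi_K)$ in probability. Hence
\[
\lim_{\pi\to0}\Pr\{G(\bX)>\mu\}=\E\,H_K\Big(\frac{q(\xi_1,\dots,\xi_K)}{1-\varepsilon/2}\Big).
\]
In dimension $j$, the function $q$ is smooth on the positive orthant, symmetric, and homogeneous of degree one. Each of its partial derivatives at $(1,\dots,1)$ is therefore $q_j/j$. Write $\xi_i=1-\varepsilon/2+s_i\varepsilon/2$ with independent random signs $s_i$. Wald's identity gives $\E\sum_{i\le K}s_i=0$. As $\varepsilon\to0$, the limit above equals
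\[
\alpha+\frac\varepsilon2\,\E\Big[g_K\sum_{i\le K}s_i\Big]+o(\varepsilon)
=\alpha+\frac{k\,(g_k-g_{k+1})}{2^{k+1}}\,\varepsilon+o(\varepsilon).
\]
By Lemma \ref{l:gamma} this exceeds $\alpha$ for small $\varepsilon$. Fix such an $\varepsilon$ and then take $\pi$ small. \qed

\end{document}
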